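# Identifiability of entrywise products of low-rank matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Several learning methods model a matrix as the entrywise (Hadamard) product of low-rank factors. Such a product often has full rank. It has been open when the factors can be recovered, and how many are needed to represent a general matrix. We show that a parameter count answers both questions. For $m\times n$ factors of ranks $r_1,\dots,r_k$, let $d=\sum_j(r_j-1)(m+n-r_j-1)$ and $N=(m-1)(n-1)$. If $d<N$, almost every product has only one factorization with at most this many parameters, up to order and row and column scaling. In particular, the number of factors and their ranks are identifiable. There are finitely many factorizations with the given ranks if $d=N$, and a continuum if $d>N$. We also prove that the model always has the expected dimension. This determines the generic Hadamard rank of matrices, a problem raised by Friedenberg, Oneto and Williams.

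## 1 Introduction

An observed quantity is often the product of effects that one would like to learn separately. In a recommender system, for instance, a click requires that a user both sees an item and likes it. The matrix of click probabilities is then the entrywise product of an exposure matrix and a relevance matrix (Saito et al., 2020). A product of experts (Hinton, 2002) for two categorical variables has the same form, with low-rank factors when the experts are latent class models. Entrywise products of low-rank matrices are also used to compress and fine-tune neural networks (Hyeon-Woo et al., 2022; Yeh et al., 2024).

In this paper we study the model
$$M=P_1\circ\cdots\circ P_k,\qquad \operatorname{rank}P_j=r_j. \tag{1}$$
We ask whether $M$ determines its factors and how large the set of such products is. There are two difficulties: (i) $M$ typically has full rank once $\prod_jr_j\ge\min(m,n)$, and (ii) rank decompositions of a matrix are not unique, so uniqueness theorems for tensors do not apply.

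Our approach is to attach to $M$ a log-likelihood for which every factor, in every competing factorization, is a critical point. Two factorizations then give a multiplicative relation among finitely many critical points. We rule out this relation by studying how the critical points are permuted as the likelihood varies.

### 1.1 Related Work

**Hadamard decompositions of matrices:** Friedenberg et al. (2017) introduced the generic Hadamard rank, the number of rank-$r$ factors needed for a general matrix. They computed its expected value and confirmed it in small cases by computer. Ciaperoni et al. (2024) and Wertz et al. (2025) study existence and fitting algorithms, and Antolini et al. (2026) study finiteness of Hadamard ranks.

The closest dimension result is due to Antolini et al. (2025). They bound the dimension of (1) from below by that of the matrices of rank $1+\sum_j(r_j-1)$. For square matrices, this shows that $n-1$ factors of rank two suffice. We show that the exact number is $\lceil n/2\rceil$.

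**Restricted Boltzmann machines:** With positive latent class factors, (1) is a discrete restricted Boltzmann machine with two visible units (Montúfar and Morton, 2015). Cueto et al. (2010) and Montúfar and Morton (2017) determine the dimension of binary machines. Oneto and Vannieuwenhoven (2023) prove identifiability for Hadamard products of tensors of order at least three. They apply Kruskal's criterion to the expansion with $\prod_jr_j$ terms, which is not possible for matrices. We know of no earlier uniqueness theorem for (1) in the full-rank regime.

**Likelihood geometry:** Hauenstein et al. (2014) studied likelihood equations under rank constraints. The duality in Section 2.3 is an elementary version of the one they conjectured and Draisma and Rodriguez (2014) proved. Sending part of the data to zero, and separating regular from singular solutions, is the soft-limit method (Cachazo et al., 2020; Agostini et al., 2023). Kayser et al. (2025) study collisions of critical points on linear spaces.

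**Gauss maps:** Proposition 1 adapts an argument known for abelian varieties (Debarre, 1995; Weissauer, 2015). In that setting, Krämer (2022) relates sums of subvarieties to the monodromy of Gauss maps. Comparing decompositions through a common tangent hyperplane is standard for secant varieties (Chiantini and Ciliberto, 2002). We prove the versions that we need.

### 1.2 Contributions

1. We prove generic identifiability for every matrix size and every list of ranks with $d<N$, without assuming that the ranks are known (Theorem 1).
2. We determine the dimension of (1) in all cases, and hence the generic Hadamard rank (Theorem 2).
3. We show that the factors can be recovered stably under small noise, with no bound imposed on the fitted factors (Theorem 3).

### 1.3 Notation

We write $\circ$ and $\oslash$ for entrywise product and division. Powers of matrices, and products written with $\prod$, are also entrywise. We put $\mu=\min(m,n)$ and $\langle U,V\rangle=\sum U_{ij}V_{ij}$. Orthogonality is bilinear, without complex conjugation.

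Varieties are complex. *General* means outside a proper algebraic subset, and *very general* means outside countably many. A property of general complex parameters holds for Lebesgue-almost every real parameter.

A subspace $L\subset\mathbb C^n$ is *uniform* if all its Plücker coordinates are nonzero. Any $\dim L$ coordinates are then independent on $L$, and $L^\perp$ is also uniform.

## 2 Model and Identifiability

### 2.1 Problem Set-up

Fix a *profile* $\mathbf r=(r_1,\dots,r_k)$ with $2\le r_j\le\mu$. Let $P_j=A_jB_j^\top$, where $A_j$ is $m\times r_j$ and $B_j$ is $n\times r_j$. For general parameters no entry of any $P_j$ is zero.

Row and column scalings can be moved freely between factors. We remove this ambiguity by normalizing:
$$[P]_{ij}=\frac{P_{ij}P_{11}}{P_{i1}P_{1j}}.$$
Normalization preserves rank and commutes with $\circ$. The normalized matrices form a group $\mathbb G\cong(\mathbb C^*)^N$, where $N=(m-1)(n-1)$. Its identity $\mathbf 1$ is the all-ones matrix. The elements of rank exactly $r$ form a smooth irreducible variety $X_r$ of dimension
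$$d(r)=N-(m-r)(n-r)=(r-1)(m+n-r-1).$$
Put $d(\mathbf r)=\sum_jd(r_j)$, and let $Y_{\mathbf r}$ be the closure of $X_{r_1}\circ\cdots\circ X_{r_k}$ in $\mathbb G$.

### 2.2 Identifiability

Our only assumption is that there are fewer free parameters than free entries.

**A1.** $d(\mathbf r)<N$.

**Theorem 1.** *Under A1, the following holds for general $(A_j,B_j)_{j\le k}$. Suppose that $M=R_1\circ\cdots\circ R_l$, where the $R_j$ are complex matrices of rank at least two and $\sum_jd(\operatorname{rank}R_j)\le d(\mathbf r)$. Then $l=k$ and, after reordering, $[R_j]=[P_j]$ for every $j$.*

Rank-one factors are omitted because they are scalings. Some bound on the size of the competing factorization is necessary, since $M$ is itself a product with one factor. All proofs are in the Supplementary Material.

### 2.3 Likelihood equations

Let $\mathcal U$ be the $N$-dimensional space of complex $m\times n$ matrices with zero row and column sums. For $U\in\mathcal U$, consider
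$$\ell_U(P)=\sum_{ij}U_{ij}\log P_{ij}.$$
Its differential is well defined and invariant under scaling. Here $U$ is an auxiliary variable and is not observed.

We call $U$ *normal* to a variety $Y\subset\mathbb G$ at a smooth point $y$ if $d\ell_U$ vanishes on $T_yY$. A matrix $P\in X_r$ is a *critical point* of $U$ if $U$ is normal to $X_r$ at $P$. The tangent vectors to the rank-$r$ matrices at $P$ are the matrices $AP+PB$. Hence $P$ is critical exactly when $Q=U\oslash P$ satisfies
$$P^\top Q=0,\qquad PQ^\top=0. \tag{2}$$
These equations are symmetric in $P$ and $Q$. If $U$ has no zero entry, then $P^\vee=[U\oslash P]$ is therefore also critical. We call it the *dual* of $P$.

A general $U$ has finitely many critical points, and they are locally analytic functions of $U$ (Lemma 1). Continuation along loops permutes them. We write $\Gamma$ for the resulting monodromy group, which acts on the critical points of all ranks together. It commutes with duality and preserves every algebraic identity among $U$ and its critical points.

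## 3 Theoretical Guarantees

The first proposition shows that a general normal to the model is a general element of $\mathcal U$.

**Proposition 1.** *Let $Y\subsetneq\mathbb G$ be closed, irreducible and invariant under row and column permutations. Then a general $U\in\mathcal U$ is normal to $Y$ at some smooth point.*

The second proposition shows that $\Gamma$ can move a few critical points while fixing all others. To state it, let $H=\{w\in\mathbb C^n:\sum_jw_j=0\}$. For $w\in H$ and an $(m-1)\times n$ matrix $U_0$ with zero row and column sums, put
$$U(\epsilon)=\begin{pmatrix}U_0-\epsilon e_1w^\top\\ \epsilon w^\top\end{pmatrix}\in\mathcal U. \tag{3}$$

**Proposition 2.** *Let $2\le r\le\mu-2$. Every critical point of rank $r$ lies in a set $\mathcal B$ of $n-r$ critical points of rank $r$ with the following properties.*

*(a) For distinct $P,P^*\in\mathcal B$, some element of $\Gamma$ exchanges $P$ with $P^*$, exchanges their duals, and fixes every other critical point.*

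*(b) For distinct $P,P^*\in\mathcal B$, the ratio $P\oslash P^*$ is a nonconstant function of $U$.*

*(c) After a common analytic continuation, the members of $\mathcal B$ converge along (3) as $\epsilon\to0$, for $(U_0,w)$ in an open set. Their first $m-1$ rows converge to the same rank-$r$ critical point $P_0$ of $U_0$. Their last rows converge to distinct critical points of $\sum_jw_j\log p_j$ on the projectivized row space of $P_0$.*

In particular, no critical point of these ranks is its own dual. If $P=P^\vee$, then (a) gives $P^2=[U]=(P^*)^2$, contrary to (b).

Proposition 1 alone determines the dimension of the model.

**Theorem 2.** *For every profile, $\dim Y_{\mathbf r}=\min\{d(\mathbf r),N\}$. Consequently:*

1. *For $2\le r\le\mu$, the least number of factors of rank at most $r$ needed for a general complex matrix is*
$$\left\lceil\frac{(m-1)(n-1)}{(r-1)(m+n-r-1)}\right\rceil.$$
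*This is also the least number for which products of real factors fill a set with nonempty interior.*
2. *If $d(\mathbf r)=N$, a general product has finitely many normalized factorizations with profile $\mathbf r$.*
3. *If $d(\mathbf r)>N$, then for almost every real parameter the product has a continuum of real normalized factorizations with profile $\mathbf r$.*

Uniqueness alone would allow approximate factorizations whose factors diverge. The next result excludes them.

**Theorem 3.** *Under A1, for almost every real $(A_j,B_j)_{j\le k}$ there are $C,\delta>0$ with the following property. Let $Z=M+E$ with $\|E\|_F\le\delta$. If matrices $\widehat P_j$ of rank at most $r_j$ satisfy $\|\prod_j\widehat P_j-Z\|_F\le\|E\|_F$, then*
$$\min_{\sigma\in S_k}\max_j\big\|[\widehat P_{\sigma(j)}]-[P_j]\big\|_F\le C\|E\|_F.$$

## 4 Examples

**Two factors of equal rank.** For $n\times n$ matrices, A1 reads $2(n-r)^2>(n-1)^2$. Equality is impossible because $\sqrt2$ is irrational. The factors are therefore generically identifiable if and only if
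$$r<n-(n-1)/\sqrt2\approx0.293\,n.$$
For $n=4096$, the product has full rank from $r=64$ onward, yet it determines its factors up to $r=1200$. From $r=1201$ onward, the complex model is dense in the space of all matrices.

**Many factors of rank two.** For $n\ge3$, a product of $k$ rank-two $n\times n$ matrices is generically identifiable if and only if $k<n/2$. A general matrix needs exactly $\lceil n/2\rceil$ such factors.

**Exposure and relevance.** The exceptional set in Theorem 1 has measure zero, so the theorem applies to almost every choice of positive $A_j,B_j$. Under A1, click probabilities determine all cross-product ratios $P_{ij}P_{i'j'}/(P_{ij'}P_{i'j})$ of both the exposure matrix and the relevance matrix. If the two ranks are known and different, they also tell us which factor is which.

## 5 Discussion and Conclusion

For entrywise products of low-rank matrices, the parameter count gives the dimension without exception, and one spare equation gives generic uniqueness. Three questions remain. When $d(\mathbf r)=N$, we prove finiteness but do not count the factorizations. The constants in Theorem 3 depend on the true factors and are not explicit. Finally, we give no efficient algorithm, and we do not know whether recovery near the threshold is possible in polynomial time.

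---

# SUPPLEMENTARY MATERIAL

## A Proofs

We use two standard facts throughout.

- A dominant morphism between irreducible varieties of equal dimension is a finite unramified covering over a smooth dense open set. Its monodromy is transitive.
- For a finite map between complex manifolds of equal dimension, the local degrees in a fiber sum to the degree of the map. Local degree one means that the map is a local isomorphism.

### A.1 Proof of Proposition 1

Let $\Lambda$ be the set of pairs $(y,U)$ with $y$ a smooth point of $Y$ and $U$ normal at $y$. It is a vector bundle over the smooth locus, and it is irreducible of dimension $N$. Let $S$ be the closure of its image in $\mathcal U$, and let $\kappa=N-\dim S$. On a dense open subset $\Lambda_0$, the projection is a submersion into the smooth locus of $S$.

Identify a tangent vector $\dot y$ with $\eta=\dot y\oslash y$, an element of the Lie algebra of $\mathbb G$. This algebra is dual to $\mathcal U$. The form $\langle U,d\log y\rangle$ vanishes on $\Lambda$, and so does its exterior derivative $\sum dU_{ij}\wedge d\log y_{ij}$. Evaluate the latter on a vector $(\eta,0)$ tangent to a fiber and an arbitrary tangent vector $(\eta',\dot U)$. This gives $\langle\dot U,\eta\rangle=0$.

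The fiber of $\Lambda_0$ over $U$ has dimension $\kappa$. Each of its tangent spaces is therefore equal to $K_U=(T_US)^\perp$. Locally, the fiber is a coset of the analytic subgroup $\exp K_U$. The fiber is algebraic, so the Zariski closure of $\exp K_U$ has dimension $\kappa$. This closure is thus a subtorus with Lie algebra $K_U$.

There are only countably many subtori, and $K_U$ varies continuously. Hence $T_US$ is constant on an open subset of $S$, and $S$ is an affine subspace. It is also a cone, so it is linear. It is nonzero because $Y\ne\mathbb G$, and it is invariant under $S_m\times S_n$.

Finally, $\mathcal U$ is the tensor product of the standard representations of $S_m$ and $S_n$, which is irreducible. Thus $S=\mathcal U$. ∎

### A.2 Properties of the likelihood equations

Let $\mathcal C$ be the variety of all pairs $(P,Q)$ satisfying (2), with zero entries allowed. It is invariant under $(P,Q)\mapsto(APB,A^{-\top}QB^{-\top})$ for invertible $A,B$. Diagonal $A,B$ give the *scalings*, which preserve $P\circ Q$.

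The part $\mathcal C_r$ on which $\operatorname{rank}P=r$ is a vector bundle of rank $(m-r)(n-r)$ over the rank-$r$ matrices. It is smooth and irreducible of dimension $mn$. On $\mathcal C$ we have $\operatorname{rank}P+\operatorname{rank}Q\le\mu$. The locus of equality is open and smooth, and its complement has dimension less than $mn$.

**Lemma 1.** *For general $U$ the following hold.*

1. *The critical points are finite in number and nondegenerate. They have ranks $1,\dots,\mu-1$, each of which occurs, and $\Gamma$ is transitive on each rank.*
2. *Every critical pair $(P,Q)$ with $P$ of rank $r$ lies in any prescribed dense open subset of $\mathcal C_r$ that is invariant under scaling. In particular, $\operatorname{rank}P+\operatorname{rank}P^\vee=\mu$, and the row and column spaces of $P$ are uniform.*

*Proof.* Rank $\mu$ would force $Q=0$. For $1\le r<\mu$, the pairs in $\mathcal C_r$ with $P$ normalized form an irreducible variety of dimension $N$. It dominates $\mathcal U$ by Proposition 1, applied to the closure of $X_r$. It is therefore a connected finite covering over a dense open set. The projection is unramified exactly where the Hessian of $\ell_U$ on $X_r$ is invertible. This proves part 1. A proper subvariety has dimension less than $N$ and misses the general fiber, which proves part 2. ∎

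### A.3 Proof of Theorem 2

If $Y_{\mathbf r}=\mathbb G$, then $N\le d(\mathbf r)$ and the formula holds. Otherwise, take a general pair $(y,U)$ with $U$ normal to $Y_{\mathbf r}$ at $y$. Then $y$ is general in $Y_{\mathbf r}$, and $U$ is general in $\mathcal U$ by Proposition 1.

Let $y=\prod_jP_j$ be any factorization with $P_j\in X_{r_j}$. Varying one factor keeps the product in $Y_{\mathbf r}$, and $\ell_U$ turns products into sums. Hence every $P_j$ is a critical point of $U$. By Lemma 1, the general fiber of the product map is finite. Thus $\dim Y_{\mathbf r}=d(\mathbf r)$.

The three consequences follow by comparing $d(\mathbf r)$ with $N$. For the real statements, the Jacobian has its maximal rank $\min\{d(\mathbf r),N\}$ at almost every real point, and the constant rank theorem applies. ∎

### A.4 Proof of Theorem 1

We use Proposition 2, which is proved independently in Section A.6. By transposition, assume $m\le n$. For $2\le s<m$,
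$$\frac{d(s)}N=1-\frac{(m-s)(n-s)}{(m-1)(n-1)}>\frac{s-1}{m-1}.$$
Every profile satisfying A1 therefore obeys
$$\sum_j(r_j-1)\le m-2. \tag{4}$$

**Step 1: a relation among critical points.** Suppose that the theorem fails. There are finitely many competing profiles, and having a different factorization with a given profile is a constructible condition. So there is a profile $\mathbf s$ with $d(\mathbf s)\le d(\mathbf r)$ such that a general $y\in Y_{\mathbf r}$ has two factorizations, with profiles $\mathbf r$ and $\mathbf s$, that are not reorderings of each other.

Then $Y_{\mathbf r}\subset Y_{\mathbf s}$. Theorem 2 gives $Y_{\mathbf r}=Y_{\mathbf s}$ and $d(\mathbf r)=d(\mathbf s)$. Both product maps are generically finite, so both tuples of factors are general. The two factorizations now play symmetric roles.

By Proposition 1, we can choose $y$ and both factorizations as analytic functions of $U$ on a small open set, with $U$ normal at $y$. As in Section A.3, all factors are critical points of $U$. Within each tuple the factors are distinct, because the tuple is general.

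For a critical point $P$, let $c(P)$ be its multiplicity in the first tuple minus its multiplicity in the second. Put $h(P)=c(P)-c(P^\vee)$. Identically in $U$,
$$\prod_PP^{c(P)}=\mathbf 1. \tag{5}$$

**Step 2: $h$ is not zero.** At least one tuple has two or more factors, and we take it to be the first. By (4), its ranks lie between $2$ and $m-2$. Also $2d(2)<N$, that is,
$$(m-3)(n-3)>2. \tag{6}$$
The tuples differ and have the same parameter count, so some member $P$ of the first has $c(P)=1$. We know that $P^\vee\ne P$.

Suppose that $P^\vee$ is another member of the first tuple. Their ranks $r,r'$ then sum to $m$. By (2), $P^\top DP^\vee=0$ for an invertible diagonal matrix $D$. So the entrywise products of vectors from their two column spaces lie in a hyperplane of $\mathbb C^m$.

This is false for general subspaces, because $rr'\ge r+r'=m$. As a witness, take $t\in\mathbb C^m$ with distinct entries, and the spans of $\{t^i\}_{0\le i<r}$ and $\{t^{ri}\}_{0\le i<r'}$. Their products include the columns of an invertible Vandermonde matrix.

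Therefore $c(P^\vee)\le0$ and $h(P)>0$. If the rank of $P$ exceeds $m/2$, replace $P$ by $P^\vee$ and exchange the two tuples. We obtain a critical point of rank $2\le r\le m/2$ at which $h>0$. Let $\mathcal B$ be a set from Proposition 2 that contains it.

**Step 3: $h$ is constant on $\mathcal B$.** Take distinct $P,P^*\in\mathcal B$. Apply the permutation of Proposition 2(a) to (5), and divide the result by (5).

If $P^*\ne P^\vee$, the identity $P^{*\vee}\oslash P^\vee=P\oslash P^*$ gives
$$(P^*\oslash P)^{h(P)-h(P^*)}=\mathbf 1.$$
By Proposition 2(b), $h(P)=h(P^*)$. If $P^*=P^\vee$, the exponent is $h(P)$ instead, and we get $h(P)=0=h(P^*)$.

**Step 4: counting.** Since $h>0$ on $\mathcal B$, each member of $\mathcal B$ is a factor of the first tuple or the dual of a factor of the second. Let $a$ be the number of rank-$r$ factors in the first tuple. Let $b$ be the number of rank-$(m-r)$ factors in the second. Then
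$$a+b\ge n-r. \tag{7}$$
By (4) and $r\le m/2$, either $b\le1$, or $b=2$ and $m=2r$.

*Case $b\le1$.* Here $a\ge n-r-1$. Since $m\le n$, we have $d(r)/N\ge1-(n-r)^2/(n-1)^2$. So $a\,d(r)<N$ implies
$$(n-r-1)(r-1)(2n-r-1)<(n-1)^2.$$
For $r=2$ the left side is $(n-3)(2n-3)$. For $3\le r\le n/2$ it is at least $(n-4)(3n-2)$. Both exceed $(n-1)^2$ when $n\ge6$.

By (6), the only remaining possibility is $m=n=5$ and $r=2$. There $N=16$, $d(2)=7$ and $d(3)=12$. Inequality (7) forces the profiles to be $(2,2)$ and $(3)$. Their parameter counts differ, a contradiction.

*Case $b=2$ and $m=2r$.* The inequality $2d(r)<N$ gives $n\ge2r(r-1)+2$. By (4), $a\le2$, so (7) gives $n\le r+4$. Thus $r=2$, $m=4$, $n=6$, and both profiles are $(2,2)$.

The set $\mathcal B$ then consists of both factors of the first tuple and the duals of both factors of the second. Hence $\prod_{P\in\mathcal B}P=[U]^2$. Taking the limit in Proposition 2(c) on the first three rows gives $P_0^4=[U_0]^2$.

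Now $P_0$ is a rank-two critical point of size $3\times6$. Its dual has rank one, so $P_0=[U_0]$. It follows that $[U_0]^2=\mathbf 1$. This is false for general $U_0$, whose upper-left $2\times2$ block is unconstrained. ∎

### A.5 Proof of Theorem 3

Let $\overline X_r\subset\mathbb G$ consist of the matrices of rank at most $r$. By Theorem 2, the product map $\overline X_{r_1}\times\cdots\times\overline X_{r_k}\to Y_{\mathbf r}$ is a finite covering over a smooth dense open set. For general parameters this set contains $[M]$. By Theorem 1, the fiber over $[M]$ consists of reorderings of $([P_j])_j$.

Every factorization of a nearby point of $Y_{\mathbf r}$ therefore lies on a local sheet through one of these reorderings. The sheets are analytic, hence locally Lipschitz. Normalization is also Lipschitz near $M$. The result follows from $\|\prod_j\widehat P_j-M\|_F\le2\|E\|_F$. ∎

### A.6 Proof of Proposition 2

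We state two lemmas, prove the proposition from them by induction, and then prove the lemmas.

Let $L\subset\mathbb C^n$ be uniform of dimension $1\le r\le n-1$. Define
$$\pi_L:\{pq^\top:p\in L,\ q\in L^\perp\}\to H,\q\pi_L(pq^\top)=p\circ q.$$
A nonzero $p$ has at most $r-1$ zeros, and a nonzero $q$ has at most $n-r-1$. Hence $\pi_L^{-1}(0)=\{0\}$. So $\pi_L$ is a finite linear projection of the cone over the Segre variety $\mathbb P^{r-1}\times\mathbb P^{n-r-1}$. Its degree is that of the Segre variety, $\binom{n-2}{r-1}$.

If $w$ has no zero entry, the points of $\pi_L^{-1}(w)$ correspond to the critical points of $\sum_jw_j\log p_j$ on $\mathbb P(L)$, through $q=w\oslash p$. They are nondegenerate when $w$ is a regular value.

**Lemma 2.** *Let $m\ge3$ and let $U_0$ be very general. Suppose that $w$ has no zero entry and is a regular value of $\pi_L$ for the row space $L$ of every critical point of $U_0$. For small $\epsilon\neq0$, the matrix $U(\epsilon)$ has the following branches of critical points.*

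- *Type I. Let $P_0$ be a critical point of $U_0$ with row space $L$, and let $pq^\top\in\pi_L^{-1}(w)$ with $p_1=1$. There is a unique branch, of the same rank as $P_0$, that tends to $P_0$ with the row $p^\top$ appended. It is analytic in $(U_0,w,\epsilon)$, including at $\epsilon=0$.*
- *Type II. There are finitely many branches given by single-valued functions of $U$ near $U(0)$.*

*For very general $w$, every critical point is of type I, is the dual of one of type I, or is of type II.*

For the second lemma let $n\ge4$. Call $I\subset\{5,\dots,n\}$ *admissible* for $L$ if $|I|=r-2$. Write $I^c=\{5,\dots,n\}\setminus I$. In terms of the Plücker coordinates $|\cdot|$ of $L$, define
$$f_I(L)=\frac{|1,3,I|\,|2,4,I|}{|1,4,I|\,|2,3,I|}.$$
This is the cross-ratio of the first four coordinate functions on the plane $L_I=\{p\in L:p_I=0\}$. It is invariant under coordinate scaling, and Plücker duality gives $f_I(L)=f_{I^c}(L^\perp)$. For a matrix $P$, we write $f_I(P)$ for the value on its row space. Put
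$$H_I=\{w\in H:w_I=0\},\qquad H_4=\{w\in H:w_5=\cdots=w_n=0\}.$$

**Lemma 3.** *There are irreducible quadric cones $\Delta_\lambda\subset H_4$, distinct for distinct $\lambda\ne0,1$, such that the following hold for every uniform $L$.*

1. *For admissible $I$, there is a linear isomorphism $w\mapsto g_w$ from $H_I$ to the polynomials of degree at most $n-r$. Distinct roots of $g_w$ outside a fixed finite set give distinct points of $\pi_L^{-1}(w)$, continuously in $w$ and the root. For general $w\in\Delta_{f_I(L)}$, the polynomial $g_w$ has a double root outside that set.*
2. *For $w\in H_4$ outside finitely many proper subspaces,*
$$\#\pi_L^{-1}(w)\ge\binom{n-2}{r-1}-\#\{I\text{ admissible}:w\in\Delta_{f_I(L)}\}.$$

We prove Proposition 2 together with the following statement.

**D$(m,n)$.** *For general $U$, the numbers $f_I(P)$, indexed by critical points $P$ and admissible sets $I$, are distinct. The only exception is the identity $f_I(P)=f_{I^c}(P^\vee)$, which holds when $m\ge n$.*

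The exception arises because, for $m\ge n$, the row spaces of $P$ and $Q$ are orthogonal complements.

The induction is on $m+n$. Proposition 2 is vacuous when $\mu\le3$. Step 1 derives it from both statements for smaller matrices. Step 2 derives D$(m,n)$ from Proposition 2 in size $n\times m$.

**Step 1: constructing the permutations.** Let $2\le r\le\mu-2$. Fix a very general $U_0$ and a rank-$r$ critical point $P_0$ of $U_0$, which exists by Lemma 1. Let $L$ be its row space and choose an admissible $I$.

Consider the maps $\pi_{L'}$ for the row spaces $L'$ of all critical points of $U_0$. When $m>n$, omit the map belonging to $P_0^\vee$. That point differs from $P_0$ by induction, and its row space is $L^\perp$ up to scaling. By the uniqueness in Lemma 2, its type I branches are the duals of those of $P_0$.

Choose a general $w^*\in\Delta_{f_I(L)}$. It avoids the finitely many subspaces in Lemma 3. By D$(m-1,n)$, it also avoids every other cone attached to the retained maps. The double root of $g_{w^*}$ gives a point of local degree at least two. By Lemma 3(2), this local degree is exactly two, and all other points of all retained fibers have local degree one.

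Take a general $w^1\in H_I$ near $w^*$. It is a regular value of all these maps. The roots of $g_{w^1}$ give $n-r$ points of $\pi_L^{-1}(w^1)$. A small loop in $H_I$ exchanges the two roots that collide at $w^*$. It exchanges the corresponding two points and fixes every other point of every retained fiber.

Since $g_w$ ranges over all polynomials of degree at most $n-r$, loops in $H_I$ realize every permutation of the roots. They can be chosen to avoid any proper algebraic subset. By conjugating the small loop, we can exchange any two of the $n-r$ points and fix everything else.

Perturb these finitely many loops within $H$, so that they have no zero coordinates and have a common very general base point. Let $\mathcal B$ be the $n-r$ resulting type I branches. By compactness, Lemma 2 applies along all the loops for one small $\epsilon$. Type I branches follow the points of the fibers, their duals follow them, and type II branches are fixed. This proves (a) and (c).

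For (b), use the parametrization $p_j(z)=c_j(z-a_j)$ of $L_I$ from the proof of Lemma 3. The limit of the $(m,2)$ entry of $P\oslash P^*$ is analytic in $w$ near $w^1$. On $H_I$ it equals
$$\frac{(z-a_2)(z^*-a_1)}{(z-a_1)(z^*-a_2)},$$
where $z,z^*$ are the two roots. They vary independently, so this entry is nonconstant. Finally, transitivity of $\Gamma$ places every rank-$r$ critical point in such a set.

**Step 2: separating the cross-ratios.** Suppose that $f_I(P)=f_J(\widetilde P)$ identically in $U$, with $(P,I)\ne(\widetilde P,J)$. Distinct admissible sets give distinct functions of a general matrix, because they involve different minors. So $P\ne\widetilde P$.

Both ranks are between $2$ and $\min(m-1,n-2)$. A critical point of rank $m-1$ has a rank-one dual and equals $[U]$, so there is at most one. We may thus assume that $P$ has rank $r\le\mu-2$.

Apply Proposition 2 to the transposed problem, with column 4 in the role of the last row. We obtain a partner $P^*$ of $P$. We claim that
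$$f_I(P)\ne f_{J'}(P^*)\quad\text{for every admissible }J', \tag{8}$$
and that, if $m<n$,
$$f_I(P)\ne f_{J'}(P^\vee),\quad f_I(P)\ne f_{J'}(P^{*\vee})\quad\text{for every admissible }J'. \tag{9}$$

It suffices to check these in the limit. Let $(P_0,Q_0)$ be the limiting critical pair, of size $m\times(n-1)$, and let $W$ be the column space of $P_0$. The limits of $P$ and $P^*$ share the columns $b_j$, $j\ne4$, of $P_0$. Their fourth columns $p,p^*\in W$ are not proportional, and they lie in a finite set determined by $(W,w)$.

By Lemma 1, we may treat $(P_0,Q_0,w)$ as general. In particular, the $b_j$ are general vectors of $W$ once $(W,w)$ is fixed. With determinants taken in $W$, the limit of $f_I(P)$ is
$$\frac{\det(b_1,b_3,b_I)\det(b_2,p,b_I)}{\det(b_1,p,b_I)\det(b_2,b_3,b_I)}. \tag{10}$$
As a function of $b_2$, this is nonzero at $b_2=p^*$. The corresponding expression for $f_{J'}(P^*)$ vanishes there. This proves (8).

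If $m<n$, then $Q_0$ has rank $m-r$ and column space $W^\perp$. Up to scaling, the two duals converge to $Q_0$ with fourth column $w\oslash p$ or $w\oslash p^*$. The groups $GL(W)$ and $GL(W^\perp)$ act separately on the columns of $P_0$ and $Q_0$. These actions preserve (2) and leave the data $W,w,p,p^*$ unchanged.

A general element of the second group makes the minors defining $f_{J'}$ nonzero for both limiting duals. The first group leaves these duals unchanged. It does change (10), since acting on all the $b_j$ is equivalent to moving $p$ freely in $W$. This proves (9).

By (8), the permutation exchanging $P$ and $P^*$ changes $f_I(P)$. It must therefore move $\widetilde P$, so $\widetilde P\in\{P^*,P^\vee,P^{*\vee}\}$. For $m<n$, (8) and (9) exclude all three.

For $m\ge n$, we have $f_J(P^{*\vee})=f_{J^c}(P^*)$. So (8) leaves only $\widetilde P=P^\vee$, and then $J=I^c$. This is the permitted exception, and the induction is complete. ∎

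**Proof of Lemma 2.**

*Type I.* Near the stated limit, $X_r$ is a bundle over the normalized rank-$r$ matrices of size $(m-1)\times n$. Its fibers are open subsets of the projectivized row spaces. In local bundle coordinates $(x,z)$,
$$\ell_{U(\epsilon)}=F(x)+\epsilon G(x,z),\qquad F=\ell_{U_0},\qquad G=\sum_jw_j\log p_j.$$
For $\epsilon\ne0$, the critical equations are $\nabla F+\epsilon\nabla_xG=0$ and $\nabla_zG=0$. At $\epsilon=0$ their Jacobian is block triangular. Its diagonal blocks are invertible, by Lemma 1 and the regularity of $w$. The implicit function theorem gives the unique analytic branch.

*Type II.* Consider the pairs $(P,Q)\in\mathcal C$ with $P\circ Q=U(0)$ whose last rows $p^\top,q^\top$ are both nonzero. The set
$$\mathcal O=\{(p,q):p\ne0,\ q\ne0,\ p^\top q=0\}$$
is a single $GL_n$-orbit of dimension $2n-1$. The last-row map is equivariant, so over $\mathcal O$ it is a fiber bundle on each stratum of $\mathcal C$ with fixed ranks.

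The locus $p\circ q=0$ in $\mathcal O$ has dimension $n$. Its part on which the supports of $p$ and $q$ fail to cover $\{1,\dots,n\}$ has smaller dimension. At the pairs under consideration, the scaling group of dimension $m+n-1$ acts freely. Modulo scaling, the preimage of this locus thus has dimension at most
$$mn-(2n-1)+n-(m+n-1)=(m-2)(n-1).$$
This is the dimension of the space of matrices $U_0$.

Since $U_0$ is general, only finitely many such pairs lie over it. At each of them the ranks sum to $\mu$, the supports of $p$ and $q$ are complementary, and the map from this preimage to $U_0$ is a local isomorphism.

Complementary supports make $(p,q)\mapsto p\circ q$ a submersion from $\mathcal O$ to $H$. It follows that $(P,Q)\mapsto P\circ Q$ is a local isomorphism from $\mathcal C$, modulo scaling, to $\mathcal U$. Its local inverses are the type II branches.

*Completeness.* For very general $w$, every critical point $P(\epsilon)$ is a convergent Puiseux series. Let $\nu_{ij}\in\mathbb Q$ be the order of its $(i,j)$ entry. Since $P(\epsilon)$ moves within one rank stratum, criticality gives
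$$\Big\langle U(\epsilon),\ \epsilon\frac{d}{d\epsilon}\log P(\epsilon)\Big\rangle=0.$$
In the limit, $\sum_{2\le i<m,\ j\ge2}(U_0)_{ij}\nu_{ij}=0$. These entries of $U_0$ are linearly independent over $\mathbb Q$, so the orders vanish. The first $m-1$ rows of $P(\epsilon)$ and $Q(\epsilon)$ therefore converge to matrices $P_0,Q_0$ without zero entries. By (2),
$$P_0Q_0^\top=0,\qquad P_0^\top Q_0=-\lim_{\epsilon\to0}p(\epsilon)q(\epsilon)^\top.$$

If the last limit is nonzero, the last rows can be rescaled to converge to nonzero vectors. The branch is then of type II.

Otherwise $(P_0,Q_0)$ is a critical pair for $U_0$. Its ranks sum to $\min(m-1,n)$, while those of $P(\epsilon)$ and $Q(\epsilon)$ sum to $\min(m,n)$. So at least one of the two ranks does not drop in the limit. After passing to the dual if needed, we may assume that it is the rank of $P$.

The row space $L(\epsilon)$ then converges to the uniform row space $L$ of $P_0$. The points $\epsilon^{-1}p(\epsilon)q(\epsilon)^\top$ lie in $\pi_{L(\epsilon)}^{-1}(w)$. They are bounded, since otherwise rescaling would give a nonzero point of $\pi_L^{-1}(0)$. They thus converge to a point of $\pi_L^{-1}(w)$, and the branch is of type I. ∎

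**Proof of Lemma 3.**

*Part 1.* By uniformity, an affine chart of $\mathbb P(L_I)$ can be written as $p_j(z)=c_j(z-a_j)$ for $j\notin I$, with nonzero $c_j$ and distinct $a_j$. For $w\in H_I$, put
$$g_w(z)=\sum_{j\notin I}w_j\prod_{i\notin I,\ i\ne j}(z-a_i).$$
Its degree is at most $n-r$, because $\sum_jw_j=0$. Evaluation at the $a_j$ shows that $w\mapsto g_w$ is injective. Both spaces have dimension $n-r+1$, so it is an isomorphism.

Let $z$ be a root different from all the $a_j$, and set $q_j=w_j/p_j(z)$ for $j\notin I$. This vector annihilates $p(z)$ and $p'(z)$, which span $L_I$. It therefore extends uniquely to some $q\in L^\perp$. Then $p(z)q^\top\in\pi_L^{-1}(w)$.

For $w\in H_4$, the polynomial $g_w$ is $\prod_{j\in I^c}(z-a_j)$ times a quadratic. The roots of the quadratic are the zeros of the differential $\sum_{j\le4}w_j\,dz/(z-a_j)$. Move $(a_1,\dots,a_4)$ to $(\infty,0,1,\lambda)$ by a Möbius transformation, so that $\lambda=f_I(L)$. The two zeros coincide exactly when
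$$\big((1+\lambda)w_2+\lambda w_3+w_4\big)^2=4\lambda w_2(w_2+w_3+w_4).$$
Define $\Delta_\lambda$ by this equation. It is irreducible, being the cone of quadratics with a double root in other linear coordinates. It meets $w_2=0$ along $\lambda w_3+w_4=0$, so it determines $\lambda$. The double root varies along the cone, and so generally avoids any fixed finite set.

*Part 2.* For each $K\subset\{5,\dots,n\}$, consider the points of the fiber with $p_K=0$ and $q_{K^c}=0$.

- If $|K|=r-1$, then $p$ is fixed up to scale, and $q$ ranges over a three-dimensional space. The map $q\mapsto p\circ q$ into $H_4$ is injective, hence bijective. This gives one point.
- If $|K|=r-3$, the same argument with $p$ and $q$ exchanged gives one point.
- If $|K|=r-2$, part 1 gives two points, or one when $w\in\Delta_{f_K(L)}$. Here we exclude the subspaces of $w$ on which the quadratic has a root at some $a_j$ or at infinity.

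Suppose that a point belongs to two different sets $K$. Then $p$ and $q$ have at least $n-3$ prescribed zeros between them. They lie in nonzero subspaces whose dimensions sum to at most three, so one subspace is a line. Hence $w=p\circ q$ lies in one of finitely many subspaces of dimension at most two.

Outside these subspaces, all the listed points are distinct. The bound follows from
$$\binom{n-4}{r-1}+2\binom{n-4}{r-2}+\binom{n-4}{r-3}=\binom{n-2}{r-1}.\qquad∎$$
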